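\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbf R}
\newcommand{\mbr}{\mathbf r}
\newcommand{\mbc}{\mathbf c}
\newcommand{\mbe}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathsf a}
\newcommand{\vb}{\mathsf b}
\newcommand{\vz}{\mathsf z}

\title[Scaling one line at a time]{Matrix scaling one line at a time:\\ finite termination is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 03D35, 11C20, 65F35.}
\keywords{Matrix scaling, Sinkhorn limits, Greenkhorn algorithm, undecidability.}

\begin{document}

\begin{abstract}
Alternately scaling all rows and all columns of a nonnegative matrix produces prescribed row and column sums either within two steps or never. It is proved that, when rows and columns are scaled one at a time in exact arithmetic, finite termination is undecidable, for suitable fixed dimensions and fixed nonuniform rational target sums. This holds for the greedy order of the Greenkhorn algorithm on positive rational matrices of rank one. It also holds for the existence of a terminating order on nonnegative rational matrices with two columns. In neither case is there a computable bound for the number of steps.
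\end{abstract}

\maketitle

\section{Line scalings and the Greenkhorn algorithm}

Let $A=(a_{i,j})$ be a nonnegative $m\times n$ matrix with no zero row or column, and let $\mbr\in\R^m$ and $\mbc\in\R^n$ be positive vectors with the same coordinate sum. A \emph{line} of $A$ is a row or a column. The \emph{target} of row $i$ is $r_i$, and the target of column $j$ is $c_j$. We call $A$ \emph{$(\mbr,\mbc)$-doubly stochastic} if the sum of every line equals its target. To \emph{scale} a line is to multiply it by the positive number that makes its sum equal to its target. A sequence of scalings \emph{terminates} if it produces an $(\mbr,\mbc)$-doubly stochastic matrix after finitely many steps. All arithmetic is exact.

The Sinkhorn-Knopp algorithm~\cite{SK} alternates between scaling all rows and scaling all columns. The \emph{Greenkhorn algorithm} of Altschuler, Weed, and Rigollet~\cite{AWR}, a standard method in computational optimal transport, scales one line at each step. It selects a line for which
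\[
D(a,b)=b-a+a\log(a/b)
\]
is largest, where $a$ is the target of the line and $b$ is its current sum.

Scaling single lines can succeed where alternate scaling fails. For example, let all targets be $1$. Scaling the first column, the first row, and the second row gives
\[
\begin{pmatrix}1&1/4\\1&1\end{pmatrix}\longrightarrow
\begin{pmatrix}1/2&1/4\\1/2&1\end{pmatrix}\longrightarrow
\begin{pmatrix}2/3&1/3\\1/2&1\end{pmatrix}\longrightarrow
\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix}.
\]
Two steps of alternate scaling, in either order, do not make the first matrix doubly stochastic. By the theorem recalled next, no number of steps does.

Nathanson~\cite{N1} determined the positive $2\times2$ matrices for which alternate scaling terminates. Larger examples are due to Ekhad and Zeilberger~\cite{EZ} and to Nathanson~\cite{N2}, who asked how many steps can occur, and asked for a classification of all terminating matrices \cite[Problems 5 and 6]{N2}. Cohen and Nathanson~\cite{CN} proved, for all nonnegative matrices and all targets, that alternate scaling terminates within two steps if it terminates at all. This theorem also appears in earlier work of Reffel~\cite{Re} on iterative proportional fitting. It gives a bound and a test at the same time: perform two steps and inspect the result.

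We show that for single lines there is neither a bound nor a test.
\begin{enumerate}
\item For every $n\ge1$ there are a fixed $m$ and fixed rational targets for which it is undecidable whether the Greenkhorn algorithm terminates on a given positive rational $m\times n$ matrix of rank one (Theorem~\ref{thm:greedy}).
\item There are a fixed $m$ and fixed rational targets for which it is undecidable whether a given nonnegative rational $m\times2$ matrix admits any terminating sequence of line scalings (Theorem~\ref{thm:free}).
\end{enumerate}
In both cases the number of steps is not bounded by any computable function of the matrix. The difficulty is not in finding the Sinkhorn limit: within each construction all the matrices have the same rational limit, and in the first construction alternate scaling reaches it within two steps. The number of columns in the second result is least possible, since a matrix with one column is finished by scaling each row once.

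The values of $m$ are very large, the targets are not uniform, and the matrices in the second result have zero entries. We do not settle the case in which all targets are $1$, or the case of an arbitrary order for positive matrices.

Two of the encodings that we use are classical. Simulation of machines by piecewise affine maps is treated in~\cite{KCG,BBKPT}, and the encoding of the Post correspondence problem by matrices is due to Paterson~\cite{Pa}. The task here is to realize such systems exactly by line scalings, which are in general nonlinear, and to control the order of the scalings. Both constructions start from the observation that scaling acts linearly on rows that are supported in a single column. In the first, the real sizes of the targets dictate the greedy order. In the second, their $p$-adic sizes prevent every unintended order from terminating.

\section{Finitely many greedy scalings}

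Fix $n\geq 1$. In this section $c_j=1/n$ for all $j$, and $\sum_i r_i=1$. The \emph{priority} of a line with target $a$ and sum $b$ is $\sqrt{2nD(a,b)}$. The Greenkhorn algorithm scales a line of largest priority.

\begin{lemma}\label{lem:rankone}
Let $x_i,y_j>-1$ and
\begin{equation}\label{eq:rankone}
a_{i,j}=\frac{r_i}{n}\cdot\frac{1+x_i}{1+y_j}.
\end{equation}
Put $Z=\sum_i r_ix_i$, and let $1+y$ be the harmonic mean of the numbers $1+y_j$. Scaling row $i$ replaces $x_i$ by $y$. Scaling column $j$ replaces $y_j$ by $Z$. If all $x_i$ and $y_j$ are $O(\eps)$, then, as $\eps\to0$, row $i$ and column $j$ have priorities
\[
(1+O(\eps))\sqrt{nr_i}\,|x_i-y|
\qquad\text{and}\qquad
(1+O(\eps))\,|Z-y_j|.
\]
\end{lemma}

\begin{proof}
The ratio of sum to target is $(1+x_i)/(1+y)$ for row $i$, and $(1+Z)/(1+y_j)$ for column $j$. Also, $D(a,a(1+\delta))=\frac12a\delta^2(1+O(\delta))$.
\end{proof}

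Here is the plan. The algorithm will run in stages, with all $y_j$ equal to $\eps^t\xi_t$ at the start of stage $t$. A row scaled in that stage records this number. If its target is about $\eps^{2d-1}$, it is next scaled $d$ stages later. If its target is about $\eps^{2d}$, it is next scaled $d$ or $d+1$ stages later, according to the outcome of a comparison. We first prescribe the numbers $\xi_t$ and the timetable of the rows, and then solve for the targets.

Fix a machine with two counters for which halting, as a function of the initial counters, is undecidable \cite[Chapter 14]{Mi}. We may assume that each instruction tests one counter, obtaining the bit $b=0$ if it is zero and $b=1$ otherwise. Depending on $b$, it changes each counter by at most one and selects the next instruction. The halting instruction repeats forever and changes nothing.

\begin{lemma}\label{lem:machine}
There are a rational coordinate space $V$, linear maps $T_0,T_1$ of $V$, linear forms $\kappa,\phi,\psi$ with $\kappa T_0=\kappa T_1=\kappa$, and a computable encoding of configurations by vectors of $V$ with coordinates in $[0,1]$, with the following property. If $u$ encodes a configuration whose test gives $b$, then $T_bu$ encodes the next configuration, and
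\begin{enumerate}
\item $\kappa(u)=1$;
\item $\phi(u)=1$ if $b=0$, and $1/6<\phi(u)\le1/3$ if $b=1$;
\item $\psi(u)=0$ if the machine has halted, and $\psi(u)=1$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Use a block of three coordinates for each instruction. If the counters are $m_1,m_2$, put $(1,5^{-m_1},5^{-m_2})$ in the block of the current instruction and zeros elsewhere. The map $T_b$ sends each block to the block of the next instruction, multiplying each of the last two coordinates by $1/5$, $1$, or $5$. Let $\kappa$ be the sum of the first coordinates of all blocks, and let $\psi$ be the same sum without the halting block. Let $\chi$ be the sum, over all blocks, of the coordinate of the tested counter, and put $\phi=(\kappa+5\chi)/6$.
\end{proof}

A \emph{run} is a sequence $(u_k,b_k)_{k\ge0}$ in $V\times\{0,1\}$ such that
\[
\kappa(u_k)=1\qquad\text{and}\qquad u_{k+12}=T_{b_k}u_k .
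\]
The bits of a run may be arbitrary. The run is \emph{true} if, for some computation, $u_k$ encodes the configuration after $\lfloor k/12\rfloor$ steps and $b_k$ is the result of its test. Put $U_k=(u_k,b_ku_k)\in V\oplus V$. We regard $\kappa$ and $\psi$ as forms on the first summand. Note that $u_{k+12}$ and $b_kU_k$ are fixed linear functions of $U_k$.

Choose finite spanning sets $\mathcal O\subset(V\oplus V)^*$ and $\Phi\subset V^*$, each closed under negation, whose members are so close to $\pm\kappa$ and $\pm\phi$, respectively, that in every true run
\begin{equation}\label{eq:sizes}
|\ell(U_k)|\in[0.9,1.1],\qquad
|\varphi(u_k)|\in
\begin{cases}[0.9,1.1]&\text{if }b_k=0,\\ [0.1,0.4]&\text{if }b_k=1\end{cases}
\end{equation}
for all $\ell\in\mathcal O$ and $\varphi\in\Phi$. Let $J=|\mathcal O|$.

We define a finite set of \emph{nodes}. Each node $v$ is a rational number or an indeterminate, and carries a linear form $\ell_v$ on $V\oplus V$. The nodes will become residue classes of times.
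\begin{itemize}
\item The \emph{gates} are $0,1,\ldots,J$. Gate $0$ carries $\kappa$, and gates $1,\ldots,J$ carry the members of $\mathcal O$.
\item The \emph{stores} are $2J+1$ indeterminates. One carries $\psi$, and each member of $\mathcal O$ is carried by two of the others.
\item A \emph{switch} is a pair $(j,\varphi)$ with $0\le j<J$ and $\varphi\in\Phi$. Give each switch its own odd prime $N$, and put $d=-1/N$. The switch has a \emph{barrier} $j+d$ carrying $3\kappa$, \emph{relays} $j+1+hd$ for $1\le h\le N-2$ carrying $\kappa$, and a \emph{source} $j-d$ carrying the form $U_k\mapsto\varphi(u_{k+12})$.
\end{itemize}
These nodes are distinct.

Next we define \emph{sites} and \emph{wires}. A wire is a pair $(s,v)$, where $s$ is a node and $v$ is a site. Every node is a site, and so is $v-1$ whenever $v$ is a store or a source. For each store $v$, run wires from the gates $1,\ldots,J$ to $v$ and to $v-1$. To each of the other sites defined so far, run wires from all stores. Finally, for each wire $(s,v)$ that ends at a node, add the site $2v-s$, called its \emph{drain}, and run wires to the drain from all stores other than $s$ and $v$. Different wires have different drains, and no drain is one of the earlier sites. For every site, the forms at the starting nodes of the wires to that site include all of $\mathcal O$.

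\begin{lemma}\label{lem:crt}
There are an odd integer $P$ prime to all the numbers $N$, values modulo $P$ for the stores, and a prime divisor $p$ of $P$ for each wire, such that:
\begin{enumerate}
\item distinct expressions of the form $v$ or $v+1$, with $v$ a site, are distinct modulo $P$;
\item for each wire $(s,v)$ with prime $p$, we have $v\equiv s\pmod p$, and no node other than $s$ and $v$ is congruent to $s$ modulo $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a wire $(s,v)$, the difference $v-s$ is a nonconstant affine function of the stores. Suppose that $w\ne s$ is a node and $w-s=\lambda(v-s)$ with $\lambda\in\Q$. If $s$ is a store, the coefficient of $s$ gives $\lambda=1$. If $s$ is a gate, the coefficient of the store occurring in $v$ gives $\lambda=1$. In both cases $w=v$. Hence there is a rational point of the hyperplane $v=s$ at which $w\neq s$ for every node $w\notin\{s,v\}$. Reduce this point modulo a large prime, using a different prime for each wire. Use one more large prime to separate the expressions in (1). Let $P$ be the product of these primes, and apply the Chinese remainder theorem.
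\end{proof}

In particular, $P>J$. We now represent the sites by integers. Leave the gates unchanged. Represent the stores in $[3P,4P)$, and the number $d$ of each switch in $[5P,6P)$; this integer is the \emph{delay} of the switch. Keep the formulas for barriers and relays, and represent the source by $j-d+12P$. Regard a wire from a store $s$ to a gate as starting at $s-12P$. With this convention, compute the sites $v-1$ and $2v-s$ as integers. Every drain exceeds $5P$, and the \emph{delay} $v-s$ of every wire is at least $P$.

A time not congruent to a node modulo $P$ is called \emph{plain}. Choose a representative $v$ of each plain residue class and put $\ell_v=\sigma\kappa$, where $\sigma$ is a small positive rational number. For a run, and for $v$ a node or one of these representatives, define
\begin{equation}\label{eq:xi}
\xi_{v+kP}=(-1)^k\ell_v(U_k).
\end{equation}
Thus $\xi_t=\pm\sigma$ and $\xi_{t+P}=-\xi_t$ at plain times.

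The rows will be collected into finitely many \emph{groups}. Each group has a timetable and a \emph{mass}, which will be the sum of the targets of its rows. Every wire, loop, and switch below has its own positive coefficient $a$.
\begin{itemize}
\item A wire $(s,v)$ with delay $d$ and prime $p$ has one group for each residue class modulo $d$ that is congruent to $s$ modulo $p$. This makes sense because $p\mid d$. The group is scheduled at all times in its class, and has mass $a\eps^d$.
\item Each residue class modulo $P$ that contains no site has two \emph{loops}, with delays $d=P$ and $d=2P$. A loop has one group for each class modulo $d$ contained in the given class. The group is scheduled at all times in its class, and has mass $a\eps^d$.
\item A switch $(j,\varphi)$ with delay $d$ has $M=(Nd+1)/P$ groups of mass $a\eps^{d+1}$, indexed modulo $M$. For each $k$, the group with index $k$ is scheduled successively at
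\[
j-d+kP,\qquad j+b_k+kP,\qquad j+1+hd+kP\quad(1\le h\le N-1).
\]
The last of these times is $j-d+(k+M)P$, where its next cycle begins.
\end{itemize}

Fix $t_0$ so large that, for $t\geq t_0$, all earlier times referred to below are positive and~\eqref{eq:xi} and the timetables are defined at those times. Let $\mu_G$ be the mass of the group $G$, and let $t_G$ be the last time before $t$ at which $G$ is scheduled.

\begin{lemma}\label{lem:masses}
There is a rational $\sigma>0$ with the following property. For every sufficiently small rational $\eps>0$ there are rational coefficients $a$, bounded above and away from zero independently of $\eps$, such that
\begin{equation}\label{eq:mean}
\sum_G\mu_G\,\eps^{t_G}\xi_{t_G}=\eps^t\xi_t
\end{equation}
for every run and every $t\ge t_0$.
\end{lemma}

\begin{proof}
The difference of the two sides of~\eqref{eq:mean} is the same at $t$ and at $t+1$ if and only if
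\begin{equation}\label{eq:step}
\xi_t-\eps\xi_{t+1}=\sum_{G\text{ scheduled at }t}\mu_G\left(\eps^{t_G-t}\xi_{t_G}-\xi_t\right).
\end{equation}
The factor $\mu_G\eps^{t_G-t}$ equals $a$ for a wire or a loop. For a switch it equals $a$ if $t-t_G=d+1$, and $a\eps$ if $t-t_G=d$.

Let $t=v+kP$, where $v$ is a site. By Lemma~\ref{lem:crt}, a wire group scheduled at $t$ comes from a plain time, unless the wire ends at $v$ or has drain $v$. A switch group comes from a relay, except that it comes from its source if $v$ is a gate, and from a gate if $v$ is its first relay. No loop is scheduled at $t$. The values of $\xi$ at plain times, barriers, and relays that occur in~\eqref{eq:step} are fixed multiples of $(-1)^k$, and we write them using $\kappa$. Multiply~\eqref{eq:step} by $(-1)^k$. If $v$ is not a gate, the result has the form
\[
E_v(U_k)=0.
\]
If $v$ is a gate, then, because $u_k$ is a linear function of $U_{k-12}$, the result has the form
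\[
E_v(U_{k-12})+E'_v(b_ku_k)=0.
\]
The coefficients of the linear forms $E_v$ and $E'_v$ do not depend on $k$ or on the run. They are affine in the unknowns $a$ and polynomial in $\sigma$ and $\eps$. We solve the linear system
\begin{equation}\label{eq:system}
E'_1=\cdots=E'_J=0,\qquad E_v=0\quad\text{for all sites }v,
\end{equation}
which omits the equation $E'_0=0$.

At $\sigma=\eps=0$ this system is block triangular. First, $E'_j$ involves only the switches $(j-1,\varphi)$, whose coefficients multiply the forms $\varphi\in\Phi$. Second, if $v$ is not a drain, then $E_v$ involves only switches and the wires ending at $v$. Third, if $v$ is a drain, then $E_v$ involves only the wire with drain $v$ and the wires ending at $v$. In each diagonal block the new unknowns multiply a family of forms that contains $\Phi$ or $\mathcal O$. Every form in the relevant space is a combination of such a family with strictly positive coefficients. Therefore the system has full row rank and a strictly positive solution. For all small rational $\sigma$ and $\eps$ it has a rational solution near this one. Fix such a $\sigma>0$.

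Now suppose that $t$ is not congruent to a site. Every group scheduled at $t$ comes from a plain time, and $t+1$ is plain or congruent to gate $0$, a barrier, or a relay. After division by $\xi_t$, equation~\eqref{eq:step} becomes
\[
a'(1+\eps^P)-a''(1-\eps^{2P})=C,
\]
where $a',a''$ are the coefficients of the two loops, and $C$ is a bounded rational number depending only on the class of $t$ and on the choices already made. Choose a bounded rational solution with $a',a''\ge1$. This affects no other equation.

Thus~\eqref{eq:step} holds for every run, except possibly at times $kP$ with $b_k=1$. Given a run and $t\ge t_0$, form a new run by setting $b_k=0$ whenever $kP\ge t$, keeping $u_0,\ldots,u_{11}$, and recomputing the later vectors. The bit $b_k$ influences neither the values of $\xi$ at times up to $kP$ nor the timetables before $kP$. So neither side of~\eqref{eq:mean} at time $t$ changes. In the new run, \eqref{eq:step} holds at all times from $t$ on, and so the difference of the two sides of~\eqref{eq:mean} is constant from $t$ on. Since $\xi_t=O(5^t)$, both sides tend to zero if $\eps<1/5$. Hence the difference is zero.
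\end{proof}

\begin{theorem}\label{thm:greedy}
Let $n\ge1$ and $\mbc=(1/n,\ldots,1/n)$. There exist $m$ and a positive vector $\mbr\in\Q^m$ with coordinate sum $1$ such that no algorithm decides whether the Greenkhorn algorithm, with targets $(\mbr,\mbc)$, terminates on a given positive rational $m\times n$ matrix of rank one. When it terminates, the number of steps is not bounded by any computable function of the matrix. These statements hold for every rule for breaking ties.
\end{theorem}

\begin{proof}
Use the masses of Lemma~\ref{lem:masses}. For a group $G$ with delay $d$, put $w=\eps^{2d-1}$ if it belongs to a wire or a loop, and $w=4\eps^{2d}/n$ if it belongs to a switch. Divide its mass equally among $\lceil\mu_G/w\rceil$ rows. Since $d\ge2$, these rows have targets $(1+o(1))w$ as $\eps\to0$. The total mass of the groups tends to zero. Divide the rest of the mass $1$ equally among $4n$ \emph{idle} rows. This defines $\mbr$ independently of the input. All estimates below are uniform over true runs and over $t$, so we may fix one sufficiently small $\eps$.

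Consider the true run of an input. We may assume that the machine does not halt within $t_0$ steps, since this can be checked directly. For $t\ge t_0$, let $A_t$ be the matrix~\eqref{eq:rankone} with
\[
y_j=\eps^t\xi_t,\qquad x_i=\eps^{t_G}\xi_{t_G}\ \text{ for }i\in G,\qquad x_i=0\ \text{ for idle }i.
\]
It is positive, rational, and of rank one, and $A_{t_0}$ is computable from the input. The numbers $\xi_t$ are bounded. They are also bounded away from zero, except at the store carrying $\psi$, where they vanish once the machine has halted.

Suppose that $\xi$ has not vanished at any time up to and including $t$. We claim that the Greenkhorn algorithm transforms $A_t$ into $A_{t+1}$ by scaling the rows scheduled at $t$ and then all the columns. Divide all priorities by $\eps^t$. Call a switch row \emph{due} if $t-t_G=d$, and \emph{overdue} if $t-t_G=d+1$. As long as $y=O(\eps^t)$, Lemma~\ref{lem:rankone} gives the following priorities.
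\begin{enumerate}
\item A wire or loop row scheduled at $t$ and not yet scaled has priority of order $\eps^{-1/2}$. An overdue row not yet scaled has priority of order $\eps^{-1}$.
\item A due row not yet scaled has priority $(2+o(1))|\xi_{t-d}|$.
\item Every other row in a group has priority $O(\eps^{1/2})$. This includes the rows already scaled in this stage.
\item An idle row has priority at most $(1/2+o(1))\,\eps^{-t}|y|$.
\end{enumerate}
Each group contributes $O(\eps^t)$ to $Z$, so the columns have bounded priority. Therefore the rows in (1) are scaled first. After that, each group contributes $O(\eps^{t+1})$, and every column has priority $(1+o(1))|\xi_t|$. Thus a due row is scaled before the columns precisely when
\[
2|\xi_{t-d}|>|\xi_t|,
\]
provided that the two sides are separated by a fixed margin.

By~\eqref{eq:sizes} there is such a margin, and the outcome agrees with the timetable. From a source to a gate, the left side is at least $1.8$ if $b_k=0$ and at most $0.8$ if $b_k=1$, while the right side lies in $[0.9,1.1]$. From gate $j$ to the barrier, the left side is at most $2.2$ and the right side is $3$, so the row waits until the first relay. From gate $j+1$ to the first relay, and from a relay to the next relay or to the source, the left side is at least $1.8$ and the right side is at most $1.1$.

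So exactly the scheduled rows have been scaled when the first column is chosen, and~\eqref{eq:mean} gives $Z=\eps^{t+1}\xi_{t+1}$. Scaling a column does not change $Z$ or the priorities of the other columns, and $y$ stays between $\eps^t\xi_t$ and $Z$. The estimates (2), (3), and (4) remain valid. Hence all columns are scaled consecutively, and the claim follows.

If the machine never halts, there are infinitely many stages. At every step some line has positive priority, and so the algorithm does not terminate.

If the machine halts, let $t$ be the first time at which $\xi_t=0$. The algorithm reaches $A_t$, in which all $y_j=0$. For every row $i$ of a group $G$ we have $\mu_G=o(\sqrt{r_i})$, and the number of groups is independent of $\eps$. Therefore
\[
|Z|\le\sum_G\mu_G\max_{i\in G}|x_i|=o(1)\max_i\sqrt{r_i}\,|x_i|.
\]
As long as some $x_i$ is nonzero, the algorithm chooses such a row and replaces $x_i$ by $0$. It ends at the $(\mbr,\mbc)$-doubly stochastic matrix $(r_ic_j)$.

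Thus the algorithm terminates on $A_{t_0}$ if and only if the machine halts. The number of its steps is at least the running time of the machine minus a constant, so a computable bound for that number would decide the halting problem.
\end{proof}

\section{Finitely many scalings in an arbitrary order}

The notation of the previous section is no longer in force. Let $I$ be a finite set, and let $r_i$ $(i\in I)$, $g$, and $g'$ be positive rational numbers with $g+\sum_{i\in I}r_i=1$. Consider the matrices with two columns whose rows are
\begin{equation}\label{eq:two}
\left(r_i\,\frac{1+x_i}{1+y},\ 0\right)\quad(i\in I)
\qquad\text{and}\qquad
\left(g\,\frac{1+x_0}{1+y},\ g'\,\frac{1+x_0}{1+y'}\right),
\end{equation}
where all the variables exceed $-1$. The last row is called row $0$. The targets are $r_i$ for $i\in I$, $r_0=g+g'$, and $\mbc=(1,g')$. Put $Z=\sum_{i\in I}r_ix_i$ and $\theta=g'/(g+g')$. Scaling row $i\in I$, column $1$, or column $2$ has the respective effect
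\[
x_i\leftarrow y,\qquad y\leftarrow Z+gx_0,\qquad y'\leftarrow x_0 .
\]
Scaling row $0$ replaces $x_0$ by the solution of
\begin{equation}\label{eq:row0}
\frac1{1+x_0}=\frac{1-\theta}{1+y}+\frac{\theta}{1+y'} .
\end{equation}
The matrix is $(\mbr,\mbc)$-doubly stochastic if all the variables are zero. If it is $(\mbr,\mbc)$-doubly stochastic, then $y=x_0=y'$.

We use the following form of Post's correspondence problem. There are fixed pairs of words $(\beta_j,\beta'_j)$, $1\le j\le h$, such that it is undecidable, given a pair of words $(\beta,\beta')$, whether
\begin{equation}\label{eq:post}
\beta\beta_{j_1}\cdots\beta_{j_l}=\beta'\beta'_{j_1}\cdots\beta'_{j_l}
\end{equation}
for some $l\ge0$ and some $j_1,\ldots,j_l$. This follows by applying the reduction in \cite[Section 8.5]{HU} to a universal Turing machine; only the initial pair depends on the input.

Let $\Gamma$ be the directed graph with vertices $\va,\vb,\vz,1,\ldots,h$ and arcs
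\[
\va\to j\to\vb\quad(1\le j\le h),\qquad\vb\to\va,\qquad\va\to\vz .
\]
It has no cycle of length one or two. Put $\gamma=h+3$ and $K=3^{\gamma+3}$. Let $I$ be the set of tuples $i=(i_t)_{t\in\Gamma}$ with $i_t\in\{1,\ldots,K\}$, and let $I_{t,k}=\{i\in I:i_t=k\}$.

Let $\mbe=(1,0,\ldots,0)\in\Q^6$. Choose linear forms $\ell_{t,k}$ on $\Q^6$, for $t\in\Gamma$ and $1\le k\le K$, and put $\alpha_{t,k}=\ell_{t,k}(\mbe)$. We require:
\begin{enumerate}
\item[(F1)] $\ell_{t,1}(u)=\alpha_{t,1}u_1$, and $\alpha_{t,1}$ is the same for all successors $t$ of $\va$.
\item[(F2)] For each $t$, no affine hyperplane contains seven of the forms $\ell_{t,k}$, and $0$ is a combination of these forms with strictly positive coefficients.
\item[(F3)] Apart from the equalities in (F1), the numbers $\alpha_{t,k}$ and $1$ satisfy no nontrivial linear relation with integer coefficients of absolute value at most $K$.
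\end{enumerate}
To obtain such forms, choose them subject to (F1) so that $0$ is interior to their convex hull for each $t$, and perturb them generically.

For a family $M=(M_t)_{t\in\Gamma}$ of $6\times6$ matrices, let $\Lambda(M)$ be the linear map that sends $(r_i)_{i\in I}$ to the list of forms
\begin{align}
&\sum_{i\in I}r_i\,\ell_{t,i_t}&&(t\in\Gamma),\label{eq:L1}\\
&\sum_{i\in I_{t,k}}r_i\,(\ell_{t,k}M_t-\ell_{s,i_s})&&(s\to t,\ 1\le k<K).\label{eq:L2}
\end{align}
The row space of $\Lambda(M)$ consists of the functions on $I$ of the form
\begin{equation}\label{eq:rowspace}
f(i)=\sum_t\ell_{t,i_t}(w_t)+\sum_{s\to t}(\ell_{t,i_t}M_t-\ell_{s,i_s})\bigl(w_{st}(i_t)\bigr),
\end{equation}
where $w_t,w_{st}(k)\in\Q^6$ and $w_{st}(K)=0$. Only one term of~\eqref{eq:rowspace} involves both $i_s$ and $i_t$. Consequently, as a function of $l=i_s$ with the remaining coordinates fixed,
\begin{equation}\label{eq:diff}
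f|_{i_t=k}-f|_{i_t=K}=-\ell_{s,l}\bigl(w_{st}(k)\bigr)+\text{constant}.
\end{equation}

\begin{lemma}\label{lem:onto}
The map $\Lambda(M)$ is surjective for every $M$.
\end{lemma}

\begin{proof}
If $f=0$ in~\eqref{eq:rowspace}, then~\eqref{eq:diff} and (F2) show that all $w_{st}(k)$ are zero. A second application of (F2) shows that all $w_t$ are zero.
\end{proof}

Write $\Lambda_1$ for $\Lambda(M)$ when every $M_t$ is the identity, and let $W$ be its row space. For an arc $s\to t$ and $1\le k\le K$, define functions on $I$ by
\[
\Delta_{s,t,k}(i)=\begin{cases}\alpha_{t,k}-\alpha_{t,i_t}&\text{if }i_t<k,\\ \alpha_{t,k}-\alpha_{s,i_s}&\text{if }i_t\ge k,\end{cases}
\qquad\qquad
\Delta_{\vz}(i)=-\alpha_{\vz,i_{\vz}} .
\]
A set $B\subset I$ is \emph{legal} for $(s,t,k)$ if it is empty, or if $B=I_{t,k}$, or if $k=1$ and $B=I_{t',1}$ for some successor $t'$ of $s$. Let $1_B$ denote the indicator function of $B$.

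\begin{lemma}\label{lem:rigid}
Let $B\subset I$ and $c\in\{0,1\}$.
\begin{enumerate}
\item If $1_B\in W$, then $B$ is empty.
\item If $c+1_B\Delta_{s,t,k}\in W$, then $c=0$ and $B$ is legal for $(s,t,k)$.
\item If $1_B\Delta_{\vz}\in W$, then $B$ is empty or $B=I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be one of these functions, written as in~\eqref{eq:rowspace}. Then
\[
f(i)=\sum_v\ell_{v,i_v}(Y_v(i)),\qquad
Y_v(i)=w_v+\sum_{v'\to v}w_{v'v}(i_v)-\sum_{v\to v'}w_{vv'}(i_{v'}).
\]
If all coordinates except $l=i_v$ are fixed, the range of $l$ splits into at most three parts, on each of which either $f$ or $f+\alpha_{v,l}$ is constant.

Apply this to~\eqref{eq:diff} for an arc $v\to v'$ and an index $k'$. Since $K>54$, there are seven values of $l$, and some $\nu\in\{0,\pm1\}$, for which $\ell_{v,l}(w_{vv'}(k')-\nu\mbe)$ is constant. By (F2), $w_{vv'}(k')\in\{0,\pm\mbe\}$.

Again vary only $l=i_v$. Since $K>6\cdot3^{\gamma+1}$, there are seven values of $l$ in one of the three parts for which all the vectors $w_{v'v}(l)$ are independent of $l$. On these values every $Y_{v'}$ is constant, and (F2) shows that $Y_v$ is $0$ or $-\mbe$. It follows that $Y_v(i)=N_v(i)\mbe$ for all $i$, with integers $|N_v(i)|\le2\gamma+1$. Hence
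\[
f(i)=\sum_vN_v(i)\,\alpha_{v,i_v},
\]
and by (F3) we may compare coefficients in this equation. Each $N_v$ is a sum of functions of single coordinates, and involves only the coordinates of $v$ and its successors. The coefficient of $1$ proves (1), and proves that $c=0$ in (2).

To finish (2), let $\mathcal T=\{t\}$ if $k>1$, and let $\mathcal T$ be the set of successors of $s$ if $k=1$. The coefficient of $\alpha_{t,k}$ gives
\[
1_B=\sum_{t'\in\mathcal T}1_{I_{t',k}}N_{t'} .
\]
So $B\subset\bigcup_{t'\in\mathcal T}I_{t',k}$, and $1_B$ does not depend on $i_s$. In particular, $i_t\ge k$ on $B$. When $i_s=2$, the coefficient of $\alpha_{s,2}$ gives $1_B=-N_s$. Thus $1_B$ is a sum of functions of single coordinates. Such a sum takes at least three values if two summands are nonconstant, and so $1_B$ depends on at most one coordinate. With the inclusion above, this shows that $B$ is legal.

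In (3), the coefficient of $\alpha_{\va,i_{\va}}$ gives $N_{\va}=0$, and so $w_{\va\vz}$ is constant. Therefore $f(i)=N_{\vz}\alpha_{\vz,i_{\vz}}+f'(i)$, where $N_{\vz}$ is constant and $f'=\sum_{v\ne\vz}N_v\alpha_{v,i_v}$ does not depend on $i_{\vz}$. Comparing coefficients when $i_{\vz}=2$ gives $f'=0$. Hence $1_B=-N_{\vz}$ is constant.
\end{proof}

We now choose the arithmetic data. Take an integer vector $\rho\in\ker\Lambda_1=W^\perp$ such that $\rho\cdot f\ne0$ for each of the finitely many functions $f$ in Lemma~\ref{lem:rigid} that lie outside $W$. Choose distinct primes $p$ and $q$ so large that, at each of them, all the forms $\ell_{t,k}$ are integral, the reduction of $\Lambda_1$ is surjective, and the nonzero numbers $\rho\cdot f$, $\alpha_{t,k}$, and $1+\alpha_{t,k}$ are units.

Regard the letters as distinct nonzero digits in a base that is congruent to $1$ modulo $pq$. Let $X$ and $X'$ be $pq$ times the numbers represented by $\beta$ and $\beta'$, and put
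\[
u(\beta,\beta')=(1,X,X',X^2,XX',X'^2).
\]
Appending $(\beta_j,\beta'_j)$ acts on this vector by an integer matrix $T_j$ that preserves the first coordinate and is congruent to the identity modulo $pq$. There is an integral linear form $\psi$ with $\psi(u(\beta,\beta'))=(X-X')^2$. Let $T_{\va},T_{\vb},T_{\vz}$ be the identity. For a small number $\lambda$ that is the reciprocal of a positive integer congruent to $1$ modulo $pq$, put
\[
M_t=\lambda T_t,\qquad
\ell_{s,K+1}=\lambda\ell_{t,1}=\ell_{t,1}M_t\quad(s\to t),\qquad
\ell_{\vz,K+1}=\lambda q\psi .
\]
These forms are well defined by (F1).

\begin{lemma}\label{lem:weights}
For small $\lambda$ there are positive rational numbers $r_i$ $(i\in I)$ with sum less than $1$ such that $p^2r_i\equiv\rho_i\pmod p$, $q^2r_i\equiv\rho_i\pmod q$, and
\begin{align}
\sum_{i\in I}r_i\,\ell_{t,i_t}&=\ell_{t,K+1}&&(t\in\Gamma),\label{eq:S1}\\
\sum_{i\in I_{t,k}}r_i\,(\ell_{t,k}M_t-\ell_{s,i_s})&=(\ell_{t,k+1}-\ell_{t,k})M_t&&(s\to t,\ 1\le k\le K).\label{eq:S2}
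\end{align}
\end{lemma}

\begin{proof}
The sum of~\eqref{eq:S2} over $k$ follows from~\eqref{eq:S1}, so we may omit $k=K$. The system is then $\Lambda(M)r=b$, where $b$ is rational and is integral at $p$ and $q$. By Lemma~\ref{lem:onto}, its solutions form a nonempty affine space defined over $\Q$.

At $\lambda=0$, property (F2) gives a positive solution of the form $r_i=\prod_t\pi_t(i_t)$, where $\sum_k\pi_t(k)\ell_{t,k}=0$. We may normalize it to have sum $1/2$. By surjectivity, there is a nearby real solution for all small $\lambda$. Modulo $p$ we have $\Lambda(M)\equiv\Lambda_1$, so $\Lambda(M)$ is surjective over the $p$-adic integers. We can therefore solve $\Lambda(M)e=p^2b-\Lambda(M)\rho$ with $e\equiv0\pmod p$. Then $(\rho+e)/p^2$ is a $p$-adic solution of the required kind. The same argument applies to $q$. Weak approximation on the affine space gives a rational solution close to all three.
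\end{proof}

Fix such $\lambda$ and $r_i$, and put $g=1-\sum r_i$. By Lemma~\ref{lem:rigid}(1), for every nonempty $B\subset I$,
\begin{equation}\label{eq:large}
\Bigl|\sum_{i\in B}r_i\Bigr|_p=|g|_p=p^2
\qquad\text{and}\qquad
\Bigl|\sum_{i\in B}r_i\Bigr|_q=|g|_q=q^2 .
\end{equation}
By weak approximation, choose a rational $\theta\in(0,1)$ with $|\theta|_p>1$ and $|1-\theta|_q\le q^{-3}$. This determines $g'$, and so determines all the targets.

\begin{theorem}\label{thm:free}
There exist $m$ and positive vectors $\mbr\in\Q^m$ and $\mbc\in\Q^2$ such that no algorithm decides whether a given nonnegative rational $m\times2$ matrix with positive line sums can be made $(\mbr,\mbc)$-doubly stochastic by finitely many line scalings. When it can, the least number of scalings is not bounded by any computable function of the matrix.
\end{theorem}

\begin{proof}
Use the targets just constructed. Let $u$ be a power of $\lambda$ times a vector $u(\beta,\beta')$, so that $u\equiv\mbe$ modulo $p$ and $q$. For an arc $s\to t$ and $1\le k\le K+1$, define the state $Q(s,t,k,u)$ of the variables in~\eqref{eq:two} by
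\[
x_i=\begin{cases}\ell_{t,i_t}(M_tu)&\text{if }i_t<k,\\ \ell_{s,i_s}(u)&\text{if }i_t\ge k,\end{cases}
\qquad y=\ell_{t,k}(M_tu),\qquad x_0=y'=0 .
\]
By~\eqref{eq:S1} and~\eqref{eq:S2}, we have $y=Z$ in this state. If $k\le K$, then scaling the rows in $I_{t,k}$ and then column $1$ produces $Q(s,t,k+1,u)$. The state $Q(s,t,1,u)$ does not depend on the successor $t$, and
\[
Q(s,t,K+1,u)=Q(t,t',1,M_tu)\qquad\text{if }t\to t'.
\]
Call the states with $k\le K$ \emph{regular}, and the states $Q(\va,\vz,K+1,u)$ \emph{final}.

Given $(\beta,\beta')$, let $A$ be the matrix of the state $Q(\va,\vz,1,\lambda^Lu(\beta,\beta'))$, where $L$ is large enough that all the variables exceed $-1$. Starting from $A$ and scaling legal sets, each followed by column $1$, we follow a walk in $\Gamma$. Each passage through a vertex $j$ appends the pair $(\beta_j,\beta'_j)$. The walk ends, if at all, in a final state with
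\begin{equation}\label{eq:final}
y=q\lambda^{L'}(X-X')^2,
\end{equation}
where $L'$ is an integer and $X,X'$ encode the two sides of~\eqref{eq:post}. If~\eqref{eq:post} has a solution, we can reach a final state with $y=0$. Scaling all rows in $I$ then makes all the variables zero, and the sequence terminates.

Suppose that~\eqref{eq:post} has no solution. We prove that $y\ne x_0$ throughout every sequence of scalings of $A$. Cut the sequence into \emph{phases}, each ending with a scaling of column $1$; the last phase may be incomplete. At the start of a phase $y=Z+gx_0$, and $y$ is constant until the last step of the phase. If $B$ is the set of rows in $I$ scaled during the phase, then the new value of $Z$ is
\begin{equation}\label{eq:newZ}
Z^+=Z+\sum_{i\in B}r_i(y-x_i).
\end{equation}
We show that every phase starts in a regular state, or in a state satisfying one of two conditions (P) and (Q), and that $y\neq x_0$ during every such phase.

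We first work at $p$. Condition (P) is the following.
\begin{enumerate}
\item[(P)] Each of $x_0,y'$ is congruent to $0$ or $-1$ modulo $p$. For $z=x_0$, and for every $z\equiv-1\pmod p$, we have $|Z+gz|_p>\max(1,\max_{i\in I}|x_i|_p)$.
\end{enumerate}
Suppose that a phase starts in a regular state or in a state satisfying (P). Then either $y$ is $p$-integral and $y\not\equiv0,-1$, or $|y|_p>1$. As long as $y'\equiv0$ or $-1$, we have
\[
\left|\frac1{1+y}\right|_p\le1\le\left|\frac1{1+y'}-\frac1{1+y}\right|_p .
\]
Since $|\theta|_p>1$, equation~\eqref{eq:row0} shows that every scaling of row $0$ makes $x_0\equiv-1$. Thus $x_0$ and $y'$ remain congruent to $0$ or $-1$, and $y\ne x_0$ during the phase.

Let the phase start in a regular state $Q(s,t,k,u)$. If $B$ is legal and row $0$ is not scaled, then the phase ends in a regular or final state. Otherwise, observe that $y-x_i\equiv\Delta_{s,t,k}(i)$ and $p^2g\equiv-\sum_i\rho_i$. For $c\in\{0,1\}$ and $z\equiv-c$, equation~\eqref{eq:newZ} gives
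\[
p^2(Z^++gz)\equiv\rho\cdot(c+1_B\Delta_{s,t,k})\pmod p .
\]
By Lemma~\ref{lem:rigid}(2), this is a unit unless $c=0$ and $B$ is legal. All $x_i$ are still $p$-integral, and so the phase ends in a state satisfying (P).

Let the phase start in a state satisfying (P). If $B$ is empty, then (P) clearly persists. Otherwise, $|Z|_p\le\max(|y|_p,p^2)<p^2|y|_p$, and~\eqref{eq:large} and~\eqref{eq:newZ} give $|Z^++gz|_p=p^2|y|_p$ for every $p$-integral $z$. The new values $x_i$ have absolute value at most $|y|_p$. Again (P) persists.

It remains to follow the sequence from a final state, and for this we work at $q$.
\begin{enumerate}
\item[(Q)] We have $y\ne0$. The $q$-adic valuation of $y$ is negative or odd. Both $|x_0|_q$ and $|y'|_q$ are at most $q^{-3}\min(1,|y|_q)$. Finally, either (a) $|x_i|_q<|y|_q$ for all $i\in I$, or (b) $|y|_q<1$ and $x_i\equiv\alpha_{\vz,i_{\vz}}\pmod q$ for all $i\in I$.
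\end{enumerate}
By~\eqref{eq:final}, every final state that is reached satisfies (Q), with alternative (b).

Put $\widehat x=x/(1+x)$. Then $|\widehat x|_q=\min(1,|x|_q)$ if $|x|_q\ne1$, and $|x|_q=|\widehat x|_q$ if $|\widehat x|_q<1$. Equation~\eqref{eq:row0} says that $\widehat{x_0}=(1-\theta)\widehat y+\theta\widehat{y'}$. It follows that the bounds on $x_0$ and $y'$ in (Q) hold throughout a phase that starts with (Q). In particular, $y\ne x_0$. Moreover, $|gx_0|_q<|y|_q$ throughout the phase, and $|Z|_q=|y|_q$ at its start. Let $y^+$ be the value of $y$ at its end. There are three cases.
\begin{itemize}
\item If $B$ is empty, then $|y^+|_q=|y|_q$, and (Q) persists.
\item If $B$ is nonempty and (a) holds, or if $B=I$, then $|y^+|_q=q^2|y|_q$. This follows from~\eqref{eq:large} and~\eqref{eq:newZ} in the first case, and from $Z^+=(1-g)y$ in the second. So (Q) holds with (a).
\item If (b) holds and $B$ is a nonempty proper subset of $I$, then $q^2y^+\equiv\rho\cdot(1_B\Delta_{\vz})\pmod q$. This is a unit by Lemma~\ref{lem:rigid}(3). So $|y^+|_q=q^2$, and (Q) holds with (a).
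\end{itemize}
Hence $y\ne x_0$ at all times, and no sequence of scalings terminates.

We have shown that $A$ admits a terminating sequence if and only if~\eqref{eq:post} has a solution. The matrix $A$ is computable from $(\beta,\beta')$, so the problem is undecidable. A computable bound for the least number of scalings would decide it by a finite search.
\end{proof}

\end{document}
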